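\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Asymptotically Optimal One-Bit Quantizers for Weak-Signal Detection in Generalized Gaussian Noise over Arbitrary Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weak signal in generalized Gaussian noise of shape $\beta$ is to be detected from one-bit samples sent over a noisy link. The threshold that maximizes the Fisher information, and hence the noncentrality parameter, was characterized by Wang, Zhu and Xu for links with two outputs. Here the link is any informative memoryless binary-input channel, and the maximization is over all one-bit quantizers, including randomized ones. For $3/5\le\beta\le2$, the optimal quantizer is proved to be unique up to reflection. For $\beta>2$, there are at most two up to reflection. In both ranges they are located by bisection. For $1/2\le\beta\le2$ and $\beta\ne1$, the zero threshold is optimal if and only if a third moment of the channel vanishes, and neither endpoint can be extended. For $\beta>1/2$, the worst loss of the zero threshold over all channels is determined exactly. For $\beta>1$, the known upper bound on the optimal threshold is replaced by the best possible one.
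\end{abstract}
{\bf Keywords:} One-bit quantization, weak-signal detection, binary-input channel, generalized Gaussian noise

\section{Introduction}
Sensors with little bandwidth often report one bit per observation, and the choice of this bit has a long history. In \cite{Kassam}, quantizers for weak-signal detection are related to the locally optimum nonlinearity. In \cite{VTS}, quantization of the score function is used to maximize the Fisher information (FI). In \cite{ChenWillett}, likelihood-ratio rules are shown to remain optimal over nonideal channels. Such results give the form of a good quantizer. They do not say where its threshold lies or how many local optima a search can meet.

These questions have been answered for particular links. In \cite{Fang}, the zero threshold is proved optimal for Gaussian noise and a binary symmetric channel (BSC). In \cite{Ciuonzo13,Farias}, zero is found to be suboptimal for generalized Gaussian noise (GGN) of shape $\beta>2$. In \cite{KD}, comparison with the median is shown to be efficient among all one-bit rules on an error-free link, for a class of noises that includes GGN with $1\le\beta\le2$. Recently, score tests and channel-aware threshold designs have been developed in \cite{Ciuonzo26} for two Rayleigh fading links whose outputs are fused without hard decoding.

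\subsection{Related Work and Main Contributions}
The closest work is that of Wang, Zhu and Xu \cite{WZX}, which treats threshold quantizers and channels with two outputs. There, the best threshold is shown to be zero if $\beta\le1$, or if $\beta\le2$ and the channel is a BSC. In the other cases it is the only stationary point on a suitable half-line, and its magnitude at unit scale is below $(1-1/\beta)^{1/\beta}$. The proof factors the derivative of the FI, using the quadratic denominator that two outputs produce. This factorization is unavailable for a general receiver, such as an energy detector with soft output. Writing the FI as a sum of two-output terms does not settle the matter, because sums of unimodal functions need not be unimodal.

This paper improves the result of \cite{WZX} in three ways.
\begin{itemize}
\item The channel may have any output alphabet and any asymmetry. The design objective is proved to be unimodal for $3/5\le\beta\le2$, and to have at most one local maximum on each side of zero for $\beta>2$.
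\item All one-bit quantizers compete. This changes the answer for $\beta<1$: over every asymmetric channel of \cite{WZX}, the zero threshold is beaten by a window quantizer. An exact criterion for optimality of the zero threshold is obtained for all $\beta\ge1/2$.
\item The bound on the threshold is replaced by a sharp one for $\beta>1$, and the worst loss of the zero threshold is found for $\beta>1/2$.
\end{itemize}
Uniqueness is not settled for $\beta<3/5$.

Several ingredients are known. The reduction to score quantizers follows \cite{Kassam,VTS,ChenWillett}. The concave channel function used below is the Le Cam divergence \cite{PW}. The device of examining a derivative at the zeros of an auxiliary function is also used in \cite{WZX}. For symmetric channels and $1\le\beta\le2$, optimality of zero already follows from the BSC case by averaging. The new ingredients are two differential inequalities for the GGN, Propositions \ref{p:convex} and \ref{p:schwarz}, and their use to treat all channels at once.

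\subsection{Organization}
Section \ref{s:setup} gives the model and the criterion. Section \ref{s:design} contains the theorems and the algorithm. Section \ref{s:examples} evaluates three examples, and Section \ref{s:conclusion} concludes. The propositions are proved in the Appendix.

\section{Problem Setup}\label{s:setup}
The sensors observe
\begin{equation}
\mathcal H_0: z_i=w_i,\qquad \mathcal H_1: z_i=h_i\theta+w_i,\qquad i=1,\dots,N,
\end{equation}
where the $h_i$ are known and $\theta$ is unknown. The $w_i$ are independent, with distribution function $F$ and density
\begin{equation}
f(w)=\frac{\beta}{2\Gamma(1/\beta)}e^{-|w|^\beta},\qquad\beta>0.
\end{equation}
For noise of scale $1/\alpha$, all thresholds below are to be divided by $\alpha$.

\subsection{Quantizers and Channels}
A quantizer is a measurable function $\varphi:\mathbb R\to[0,1]$. On observing $z$, it emits $b=1$ with probability $\varphi(z)$ and $b=0$ otherwise. Quantizers that agree almost everywhere are identified, and the useless quantizers $\varphi\equiv0$ and $\varphi\equiv1$ are excluded. The \emph{reflection} of $\varphi$ is $z\mapsto\varphi(-z)$.

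Each bit passes through a known memoryless channel. Given $b$, the output $u$ has density $\pi_b$ with respect to a measure $\nu$ on an arbitrary space. Throughout, the only assumption on the channel is that its two output distributions differ. Let $u$ have density $(\pi_0+\pi_1)/2$, and define
\begin{equation}
D=\frac{\pi_1(u)-\pi_0(u)}{\pi_1(u)+\pi_0(u)},\qquad
K(s)=\E\frac{D^2}{1+sD}\quad(|s|<1),\qquad
\kappa=K'(0)=-\E D^3 .
\end{equation}
Then $|D|\le1$, $\E D=0$ and $\E D^2>0$. Exchanging the inputs replaces $D$ by $-D$ and $K(s)$ by $K(-s)$. Every symmetric channel has $\kappa=0$.

The channel of \cite{WZX} flips $0$ with probability $q_0$ and $1$ with probability $q_1$. For this channel,
\begin{equation}\label{binary}
K(s)=\frac{c^2}{1-(cs+q_0-q_1)^2},\qquad c=1-q_0-q_1\ne0,
\end{equation}
and $\kappa=0$ exactly when $q_0=q_1$.

\subsection{Design Criterion}
Put $p(\varphi)=\int\varphi f$ and $d(\varphi)=-\int\varphi f'$. Since $f$ is absolutely continuous with integrable derivative, $\Pr(b_i=1)$ has value $p(\varphi)$ and slope $h_id(\varphi)$ at $\theta=0$. The FI of the $i$th output at $\theta=0$ is therefore $h_i^2I(\varphi)$, where
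\begin{equation}\label{FI}
I(\varphi)=d^2\int\frac{(\pi_1-\pi_0)^2}{(1-p)\pi_0+p\pi_1}\,\mathrm d\nu=4d^2K(2p-1).
\end{equation}
Under the usual weak-signal regularity conditions, the generalized likelihood ratio test and the Rao test are asymptotically governed by a chi-squared law with noncentrality parameter $\theta^2I(\varphi)\sum_ih_i^2$ \cite{Kay}. We adopt the criterion of \cite{Fang,Ciuonzo13,WZX} and call $\varphi$ \emph{optimal} if it maximizes $I$. Reflection preserves $p$ and reverses the sign of $d$, so it preserves $I$.

The model also covers sensors that share one quantizer but have different links. Indeed, a weighted average of functions $K$ is the function $K$ of the channel that selects a link at random and reveals its choice.

\section{Quantizer Design}\label{s:design}
We first reduce the problem to one variable. Write
\begin{equation}
a=\frac1\beta,\qquad t=|x|^\beta,\qquad g(t)=\frac{t^{a-1}e^{-t}}{\Gamma(a)},\qquad P(t)=\int_0^tg=2F(|x|)-1 .
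\end{equation}
For $s\in(-1,1)$, define a quantizer $\varphi_s$ and an even function $U$ as follows. For $\beta\ge1$, take the thresholds
\begin{equation}\label{threshold}
\varphi_s(z)=1\{z\ge-x\},\qquad s=2F(x)-1,\qquad U(s)=e^{2t}.
\end{equation}
For $\beta<1$, take the windows of width $x>0$,
\begin{equation}\label{window}
\varphi_s(z)=\begin{cases}1\{0<z<x\},&s<0,\\ 1-1\{-x<z<0\},&s>0,\end{cases}
\qquad |s|=1-P(t),\qquad U(s)=(1-e^{-t})^{-2}.
\end{equation}
In both cases $\varphi_0(z)=1\{z\ge0\}$ is the zero threshold, and $U(0)=1$. The objective is
\begin{equation}
G(s)=K(s)/U(s).
\end{equation}

\begin{proposition}\label{p:reduce}
Let $\beta>0$, let $\varphi$ be a quantizer, and put $s=2p(\varphi)-1$. Then $I(\varphi)\le I(\varphi_s)=4f^2(0)G(s)$. If $\beta\ne1$ or $s=0$, equality holds only for $\varphi_s$ and its reflection.
\end{proposition}
\begin{proof}See Appendix \ref{a:reduce}.\end{proof}

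\begin{theorem}\label{t:main}
Consider any binary-input channel with distinct output distributions.
\begin{enumerate}
\item[(a)] Let $3/5\le\beta\le2$. There is an $s^*$ such that $G$ is strictly increasing on $(-1,s^*]$ and strictly decreasing on $[s^*,1)$. The optimal quantizers are exactly $\varphi_{s^*}$ and its reflection. If $\beta=1$, then $s^*=0$. Otherwise $s^*$ is the only stationary point, and $\sgn s^*=\sgn\kappa$.
\item[(b)] Let $\beta>2$. In each of $(-1,0)$ and $(0,1)$, $G$ has at most two stationary points and at most one local maximum. If $\kappa\ge0$, it has exactly one stationary point in $(0,1)$, which maximizes $G$ on $[0,1)$. The same holds on the negative side if $\kappa\le0$. Up to reflection there are one or two optimal quantizers, and each is a nonzero threshold.
\item[(c)] Let $1/2\le\beta\le2$ and $\beta\ne1$. The zero threshold is optimal if and only if $\kappa=0$.
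\end{enumerate}
\end{theorem}

The proof separates the channel from the noise in two ways:
\begin{equation}\label{split}
G=\frac RV=\frac XY,\qquad R=(1-s^2)K,\quad V=(1-s^2)U,\quad X=(1-s)K,\quad Y=(1-s)U .
\end{equation}
The next proposition collects the properties of $R$ and $X$ that hold for every channel.

\begin{proposition}\label{p:channel}
On $(-1,1)$, $R$ is positive and concave, $X>0$, $X'<0$, and
\begin{equation}\label{SX}
\frac{X'''}{X'}\ge\frac32\left(\frac{X''}{X'}\right)^2 .
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{a:channel}.\end{proof}

\begin{proposition}\label{p:sbar}
For $\beta\ne1$, $U$ is continuously differentiable and $U'(0)=0$. If also $\beta>1/2$, there is an $\bar s\in(0,1)$, depending only on $\beta$, with $Y'<0$ on $[0,\bar s)$ and $Y'>0$ on $(\bar s,1)$. For $\beta>1$, $\bar s=2F(\bar x)-1$, where $\bar x$ is the unique positive root of
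\begin{equation}\label{xbar}
f(x)=2\beta x^{\beta-1}\bigl(1-F(x)\bigr),
\end{equation}
and $\bar x<(1-1/\beta)^{1/\beta}$.
\end{proposition}
\begin{proof}See Appendix \ref{a:sbar}.\end{proof}

In particular, $G'(0)=\kappa$ for every $\beta\ne1$. For $\beta>1/2$ and $\beta\ne1$, the formula $G'=(X'Y-XY')/Y^2$ and an exchange of the inputs give
\begin{equation}\label{outside}
G'<0\ \text{ on }[\bar s,1),\qquad G'>0\ \text{ on }(-1,-\bar s].
\end{equation}
In that case $G$ attains its maximum, and all maximizers lie in $(-\bar s,\bar s)$.

\subsection{The Case $3/5\le\beta\le2$}
For $\beta=1$, we have $U=(1-|s|)^{-2}$. Hence $G=(1-s)X$ is strictly decreasing on $[0,1)$. After exchanging the inputs, the same argument shows that $G$ is strictly increasing on $(-1,0]$. The other values of $\beta$ rest on the following inequality.

\begin{proposition}\label{p:convex}
For $3/5\le\beta\le2$ and $\beta\ne1$, $V$ is strictly convex on $(-1,1)$.
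\end{proposition}
\begin{proof}See Appendix \ref{a:convex}.\end{proof}

Suppose $G'(s_0)=0$. The function $R-G(s_0)V$ is strictly concave, and both its value and its derivative vanish at $s_0$. It is therefore negative elsewhere, so $G(s)<G(s_0)$ for all $s\ne s_0$. Thus there is at most one stationary point. By (\ref{outside}) there is exactly one, $s^*$, with $G'>0$ to its left and $G'<0$ to its right. Since $G'(0)=\kappa$, the signs of $s^*$ and $\kappa$ agree. Together with Proposition \ref{p:reduce}, this proves Theorem \ref{t:main}(a).

\subsection{The Case $\beta>2$}\label{s:large}
Now $V$ is not convex, so we use the second ratio in (\ref{split}). Inequality (\ref{SX}) says that $X$ has a nonnegative Schwarzian derivative. The noise satisfies the opposite inequality.

\begin{proposition}\label{p:schwarz}
For $\beta>2$ and $0<s<\bar s$,
\begin{equation}\label{SY}
\frac{Y'''}{Y'}<\frac32\left(\frac{Y''}{Y'}\right)^2 .
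\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{a:schwarz}.\end{proof}

On $(0,\bar s)$, put $Q=X'/Y'>0$ and $Z=X-YQ$. Then
\begin{equation}\label{Z}
G'=\frac{-Y'}{Y^2}\,Z,\qquad Z'=-YQ' ,
\end{equation}
so $G'$ has the sign of $Z$. At a zero of $Q'$ we have $X''/X'=Y''/Y'$. At such a point, (\ref{SX}) and (\ref{SY}) give
\begin{equation}
(\ln Q)''=\frac{X'''}{X'}-\frac{Y'''}{Y'}>0 .
\end{equation}
Hence $Q'$ has at most one zero, where it passes from negative to positive. Also $Q\to\infty$ and $Z\to-\infty$ as $s\uparrow\bar s$. So there is an $s_1\in[0,\bar s)$ with $Q'<0$ on $(0,s_1)$ and $Q'>0$ on $(s_1,\bar s)$.

By (\ref{Z}), $Z$ increases strictly up to $s_1$ and decreases strictly afterwards. It has at most two zeros, and it passes from positive to negative at most once. In view of (\ref{outside}), $G$ has at most two stationary points and at most one local maximum in $(0,1)$.

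If $\kappa>0$, then $G(s)>G(0)$ for small $s>0$. This also holds if $\kappa=0$, because then
\begin{equation}
K(s)=K(0)+s^2\,\E D^4+O(s^3),\qquad U(s)=1+O(s^\beta).
\end{equation}
So for $\kappa\ge0$, $Z$ is positive at points arbitrarily close to $0$. It then has exactly one zero, and is positive before it and negative after it.

Exchanging the inputs gives the statements on $(-1,0)$. Whatever the sign of $\kappa$, some $s$ has $G(s)>G(0)$. Since the maximum is attained, Proposition \ref{p:reduce} completes the proof of Theorem \ref{t:main}(b).

\subsection{Optimality of the Zero Threshold}
If $\beta\ne1$ and $\kappa\ne0$, then $G'(0)\ne0$ and $\varphi_0$ is not optimal. Suppose that $\kappa=0$. Then $R'(0)=0$, so $R\le R(0)$ by concavity. It remains to show that $V\ge V(0)=1$.

For $1<\beta\le2$, this holds because $V$ is even and convex. For $1/2\le\beta<1$, we have $a\le2$. A gamma variable of shape $a$ is stochastically no larger than one of shape $2$, so $|s|=1-P(t)\le(1+t)e^{-t}$. Therefore
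\begin{equation}\label{Vone}
1-s^2-(1-e^{-t})^2\ge e^{-2t}\left(2e^t-2-2t-t^2\right)>0,
\end{equation}
which means that $V(s)>1$ for $s\ne0$. This proves Theorem \ref{t:main}(c).

\subsubsection{Sharpness of the ranges}
For $\beta>2$ and $\kappa=0$, part (b) shows that the conclusions of (a) and (c) fail. For the lower endpoints, take $\beta<1$ and the error-free channel. Then $\kappa=0$, $G(0)=1$, and
\begin{equation}
G=\frac{(1-e^{-t})^2}{P(2-P)}\sim\frac{\Gamma(a+1)}2\,t^{2-a}\qquad(t\to0).
\end{equation}
For $\beta<1/2$ the FI is unbounded, so the endpoint $1/2$ in (c) is sharp. For $\beta=1/2$, (\ref{Vone}) gives $G<1$ on $(0,1)$, while $G\to1$ as $s\to1$. Thus $G$ is not unimodal, and by continuity it is not unimodal for $\beta$ slightly above $1/2$ either. We do not claim that the endpoint $3/5$ in (a) is sharp.

\subsubsection{Two-output channels}
If $q_0>q_1$ and $q_0+q_1<1$, then (\ref{binary}) gives $\kappa>0$ and $G(s)>G(-s)$ for $s>0$. For a BSC, $G$ is even. Theorem \ref{t:main} thus contains the uniqueness results of \cite{WZX} for $\beta>1$.

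Their result for $\beta\le1$ also extends to every channel, as a statement about thresholds only. With $s=P(t)$, the threshold $-x\le0$ has FI proportional to $X(s)e^{-2t}/(1-P(t))$. This decreases in $t$, because $X'<0$ and $g\le1-P$ for $a\ge1$; see (\ref{mu}). Positive thresholds are handled by exchanging the inputs. So zero is the best threshold, although a window does better whenever $\beta<1$ and $\kappa\ne0$.

\subsection{Optimal Quantizer Calculation}
\subsubsection{Sharp bounds}
\begin{theorem}\label{t:bound}
Let $\beta>1/2$ and $\beta\ne1$. For every binary-input channel with distinct output distributions, an optimal quantizer exists, and every maximizer $s^*$ of $G$ satisfies
\begin{equation}
|s^*|<\bar s,\qquad \frac{I(\varphi_{s^*})}{I(\varphi_0)}\le\frac1{Y(\bar s)} .
\end{equation}
In particular, for $\beta>1$ every optimal threshold has magnitude less than the root $\bar x$ of (\ref{xbar}). None of these constants can be decreased, even for channels with two outputs.
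\end{theorem}
\begin{proof}
Existence and the first bound follow from (\ref{outside}). For the second, we may assume $s^*\ge0$. Since $X$ decreases and $Y(0)=1$,
\[
\frac{G(s^*)}{G(0)}=\frac{X(s^*)}{X(0)Y(s^*)}\le\frac1{Y(\bar s)}.
\]
For sharpness, take $(q_0,q_1)=(1-\epsilon,0)$ in (\ref{binary}). Then
\[
\frac{G(s)}{G(0)}=\frac1{Y(s)}\cdot\frac{2-\epsilon}{2-\epsilon(1-s)} .
\]
As $\epsilon\to0$, the last factor tends to $1$ uniformly on $(-1,1)$. The function $Y$ is at least $1$ on $(-1,0]$, decreases strictly on $[0,\bar s]$, and increases strictly afterwards. Hence the maximizers tend to $\bar s$, and the maximum tends to $1/Y(\bar s)$.
\end{proof}
For $\beta=1$, the zero threshold loses nothing, by Theorem \ref{t:main}(a).

\subsubsection{Numerical algorithm}
Let $\beta\ge3/5$ and $\beta\ne1$. Say that $s\in(0,\bar s)$ \emph{passes} if $Z(s)>0$, or if $\beta>2$ and $Q'(s)<0$. If $G$ has a local maximum at $s_+>0$, the passing points are exactly those of $(0,s_+)$. For $\beta\le2$, this is Theorem \ref{t:main}(a). For $\beta>2$, Section \ref{s:large} shows that $Q'<0$ below $s_1$, that $Z>0$ from $s_1$ up to $s_+$, and that both conditions fail from $s_+$ on.

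Consequently, if $\bar s$ and the signs are evaluated exactly, every maximizer of $G$ is within $\delta$ of one of the two outputs of Algorithm \ref{alg}. No choice of starting point is needed.

\begin{algorithm}[h]
\caption{Bisection with tolerance $\delta\in(0,1)$}\label{alg}
\begin{enumerate}
\item Start from $[l,r]=[0,\bar s]$.
\item Repeat $\lceil\log_2(1/\delta)\rceil$ times: if the midpoint of $[l,r]$ passes, move $l$ to it; otherwise move $r$ to it.
\item Output $l$.
\item Run steps 1 and 2 with $-D$ in place of $D$, and output $-l$.
\end{enumerate}
\end{algorithm}

\section{Numerical Examples}\label{s:examples}
The values below are evaluations of the preceding formulas. No proof depends on them.

The first example is Gaussian noise. Equation (\ref{xbar}) gives $\bar x\approx0.433$, or $0.612$ standard deviations, whereas the bound of \cite{WZX} is $0.707$. Also $1/Y(\bar s)\approx1.27$. So, over any binary-input channel, no one-bit quantizer gains more than about $1.05$ dB over the zero threshold.

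The second example is on-off keying over Rayleigh fading at a link signal-to-noise ratio of $0$ dB, with the received energy as output. Here $\pi_0(u)=e^{-u}$ and $\pi_1(u)=e^{-u/2}/2$ for $u>0$. The substitution $v=e^{-u/2}$ gives
\[
\kappa=-\frac12\int_0^1\frac{(1-2v)^3}{(1+2v)^2}\,\mathrm dv=3\ln3-\frac{10}3\approx-0.037 .
\]
For $3/5\le\beta\le2$ and $\beta\ne1$, the optimal quantizer is therefore unique up to reflection, and it sends ``on'' with probability less than $1/2$ under $\mathcal H_0$.

The third example uses $\beta=1/2$ and the channel $(q_0,q_1)=(0.7,0)$ of \cite{WZX}. For the quantizer that sends $0$ exactly on $(-x,0)$,
\[
\frac{I(\varphi_s)}{I(\varphi_0)}=\frac{17(1-e^{-t})^2}{P(20-3P)},\qquad t=\sqrt x,\quad P=1-(1+t)e^{-t}.
\]
This gain over the best threshold is about $1.34$ at $x=1$ and $1.48$ at $x=1/4$, and it tends to $1.7$ as $x\to0$. The weak-signal approximation requires $|h_i\theta|$ to be small compared with the width $x$.

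\section{Conclusion}\label{s:conclusion}
The FI has been maximized over all one-bit quantizers, for GGN with $\beta\ge3/5$ and an arbitrary informative binary-input channel. Up to reflection, the optimum is unique for $3/5\le\beta\le2$, and there are at most two optima for $\beta>2$. The zero threshold is always optimal for $\beta=1$ and never optimal for $\beta>2$. For the other $\beta\ge1/2$, it is optimal exactly when $\E D^3=0$. The exact lower end of the range in which $G$ is unimodal for all channels lies in $(1/2,3/5]$ and remains open.

\appendices
\section{Proof of Proposition \ref{p:reduce}}\label{a:reduce}
From the definitions, $p(\varphi_s)=(1+s)/2$. Moreover, $d(\varphi_s)$ equals $f(x)$ for a threshold and $f(0)-f(x)$ for a window. In both cases $d^2(\varphi_s)=f^2(0)/U(s)$, so (\ref{FI}) gives $I(\varphi_s)=4f^2(0)G(s)$.

The score is $S(z)=-f'(z)/f(z)=\beta\sgn(z)|z|^{\beta-1}$. For each $s$ there is a $\lambda$ such that, almost everywhere, $\varphi_s=1$ where $S>\lambda$ and $\varphi_s=0$ where $S<\lambda$. For $s=0$ we take $\lambda=0$. Since $p(\varphi)=p(\varphi_s)$,
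\[
d(\varphi_s)-d(\varphi)=\int(\varphi_s-\varphi)(S-\lambda)f\ge0 .
\]
Applying this also to the reflection of $\varphi$ gives $|d(\varphi)|\le d(\varphi_s)$. If $\beta\ne1$ or $s=0$, the set $\{S=\lambda\}$ has measure zero. Equality then forces $\varphi$ or its reflection to equal $\varphi_s$. \qed

\section{Proof of Proposition \ref{p:channel}}\label{a:channel}
Clearly $R,X>0$. Using $(1-s^2)D^2=(1-s^2D^2)-(1-D^2)$ and $\E D=0$, we obtain
\[
R(s)=1-\E\frac{1-D^2}{1+sD},
\]
which is concave. Put $W=D^2(1+D)/(1+sD)^2\ge0$ and $L=D/(1+sD)$. Differentiation gives
\[
X'=-\E W,\qquad X''=2\E(WL),\qquad X'''=-6\E(WL^2).
\]
Since $\Pr(D>0)>0$, we have $X'<0$. Inequality (\ref{SX}) is the Cauchy--Schwarz inequality $(\E WL)^2\le\E W\cdot\E WL^2$. It is an instance of a classical property of matrix monotone functions \cite{Donoghue}. \qed

\section{Proof of Proposition \ref{p:sbar}}\label{a:sbar}
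From here on $s>0$. A prime denotes $\mathrm d/\mathrm ds$, and a dot denotes $\mathrm d/\mathrm dt$.

\emph{Case $\beta>1$.} Here $s=P(t)$. Put $y=(1-a)/t$ and $k=1/(\beta-1)$. Then
\begin{equation}\label{ode}
\dot s=g,\quad \dot g=-(1+y)g,\quad \dot y=-(1+k)y^2,\quad U'=\frac{2U}g,\quad U''=\frac{2U(3+y)}{g^2}.
\end{equation}
As $s\to0$, $g\to\infty$ and so $U'\to0$. Next, $Y'=U(2\mu-1)$, where
\begin{equation}\label{mu}
\mu(t)=\frac{1-P(t)}{g(t)}=\int_0^\infty\left(1+\frac vt\right)^{a-1}e^{-v}\,\mathrm dv .
\end{equation}
This identity holds for all $a>0$. For $a<1$, $\mu$ increases strictly from $0$ to $1$. Hence $Y'$ changes sign once, where $\mu=1/2$. Since $g=2f(x)/(\beta x^{\beta-1})$, this is equation (\ref{xbar}).

Finally, $(1+v/t)^{a-1}>e^{-yv}$ for $v>0$, so $\mu>1/(1+y)$. It follows that
\begin{equation}\label{yone}
y>1\qquad\text{for }0<s\le\bar s .
\end{equation}
At $\bar s$, this reads $\bar x^\beta<1-1/\beta$.

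\emph{Case $\beta<1$.} Here $s=1-P(t)$. Put
\begin{equation}\label{omega}
n=a-1>0,\qquad m=\frac1{e^t-1},\qquad \omega=\frac g{mP}=\frac{\int_0^1e^{-tv}\,\mathrm dv}{\int_0^1v^ne^{-tv}\,\mathrm dv}.
\end{equation}
Under the density proportional to $e^{-tv}$ on $[0,1]$, $1/\omega$ is the mean of $v^n$. Its derivative in $t$ is $-\operatorname{Cov}(v,v^n)<0$. Thus $\dot\omega>0$, and $\omega$ runs from $a$ to $\infty$. Differentiating (\ref{window}) gives
\begin{equation}\label{Uwindow}
U'=\frac{2Um}g=\frac{2U}{(1-s)\omega},\qquad Y'=U\left(\frac2\omega-1\right).
\end{equation}
As $s$ goes from $0$ to $1$, $\omega$ decreases from $\infty$ to $a$. Hence $U'\to0$ as $s\to0$. If $a<2$, then $Y'$ changes sign once, from negative to positive.

In both cases $U$ is even and continuous, so it is continuously differentiable with $U'(0)=0$. \qed

\section{Proof of Proposition \ref{p:convex}}\label{a:convex}
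Since $V$ is even and continuously differentiable, it suffices to show that
\[
V''=(1-s^2)U''-4sU'-2U>0\qquad(0<s<1).
\]

\emph{Case $1<\beta\le2$.} By (\ref{ode}), $V''=2UA/g^2$, where
\[
A(t)=(1-s^2)(3+y)-g(g+4s),\qquad
\dot A=2g(g+s)(y-1)-(1+k)(1-s^2)y^2 .
\]
At a zero of $A$, eliminating $1-s^2$ gives
\[
\frac{3+y}g\,\dot A=g\left[(1-k)y^2+4y-6\right]-s\left[(2+4k)y^2-4y+6\right].
\]
Here $k\ge1$, so the first bracket is at most $4y$. Also $s=P(t)\ge t^ae^{-t}/\Gamma(a+1)=tg/a$, that is, $g\le kys$. Therefore, at every zero of $A$,
\[
\frac{3+y}g\,\dot A\le-s\,(2y^2-4y+6)<0 .
\]
On the other hand, $A/g=\mu(1+s)(3+y)-g-4s\to2$ as $t\to\infty$. So $A>0$ for large $t$. If $A$ had a zero, its largest zero would have $\dot A\ge0$, which is impossible. Hence $A>0$ everywhere.

\emph{Case $3/5\le\beta<1$.} Now $0<n\le2/3$. Put $\psi=n(e^t-1)/t$, which increases from $n$ to $\infty$. From (\ref{Uwindow}), $\dot m=-m(1+m)$ and $\dot g=(n/t-1)g$, we get $U''=2Um^2(3+\psi)/g^2$. Since $g/m=(1-s)\omega$,
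\[
V''=\frac{2Um^2(1-s)}{g^2}\Bigl[2s\,(3+\psi-2\omega)+(1-s)(3+\psi-\omega^2)\Bigr].
\]
It is thus enough to prove
\begin{equation}\label{goal}
\max(2\omega,\omega^2)<3+\psi .
\end{equation}
Logarithmic differentiation of $\omega=g/(mP)$ gives
\begin{equation}\label{omegaode}
\frac{t\dot\omega}\omega=n\left(1-\frac{\omega-1}\psi\right).
\end{equation}
As $\dot\omega>0$, we have $\omega<1+\psi$. Where $\psi\le2/3$, this gives $\omega<2$ and $\omega^2<2\omega<2+2\psi<3+\psi$.

Where $\psi\ge2/3$, we claim that $\omega^4<12\psi$. This holds at the point where $\psi=2/3$, taken as the limit $t\to0$ if $n=2/3$, because $(5/3)^4<8$. Suppose that it fails later, and consider the first $t$ with $\omega^4=12\psi$. There $\omega>5/3$, and the derivative of $\ln(\omega^4/\psi)$ is nonnegative.

The function $\ln(\psi/n)=\ln\int_0^1e^{tv}\,\mathrm dv$ is convex in $t$ and vanishes at $0$. Hence $t\dot\psi/\psi\ge\ln(\psi/n)\ge\ln(3\psi/2)$. The bracket in (\ref{omegaode}) is positive, so at the point under consideration
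\[
t\,\frac{\mathrm d}{\mathrm dt}\ln\frac{\omega^4}\psi\le\frac83\left(1-\frac{12(\omega-1)}{\omega^4}\right)-\ln\frac{\omega^4}8\triangleq B(\omega).
\]
We have
\[
\frac{\mathrm dB}{\mathrm d\omega}=-\frac4{\omega^5}(\omega-2)(\omega^3+2\omega^2+4\omega-16).
\]
The cubic factor is increasing and equals $23/27$ at $\omega=5/3$. So for $\omega\ge5/3$, $B(\omega)\le B(2)=2/3-\ln2<0$. This contradiction proves the claim.

The claim and the arithmetic--geometric mean inequality give $\omega^2<2\sqrt{3\psi}\le3+\psi$ and $2\omega<4\psi^{1/4}\le3+\psi$. This proves (\ref{goal}). \qed

\section{Proof of Proposition \ref{p:schwarz}}\label{a:schwarz}
Write $U_j=U^{(j)}/j!$ and $Y_j=Y^{(j)}/j!$, so that $Y_j=(1-s)U_j-U_{j-1}$ for $j\ge1$. Inequality (\ref{SY}) is equivalent to
\[
T\triangleq Y_1Y_3-Y_2^2<0 .
\]

\emph{Step 1: a Hankel determinant.} Put $\eta=1-k\in(0,1)$. By (\ref{ode}), $U_j=Ug^{-j}M_j(y)$, where $M_0=1$ and
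\[
(j+1)M_{j+1}=\bigl(2+j(1+y)\bigr)M_j-(2-\eta)y^2\,\frac{\mathrm dM_j}{\mathrm dy}.
\]
This recursion gives
\begin{gather*}
M_1=2,\qquad M_2=3+y,\qquad 3M_3=12+10y+\eta y^2,\\
12M_4=60+86y+(10+15\eta)y^2+(2\eta^2-\eta)y^3 .
\end{gather*}
Let $H=\det(U_{i+j})_{i,j=0}^2$. Then $H=U^3g^{-6}\Delta$, where $\Delta=(M_2-4)M_4-M_3^2+4M_2M_3-M_2^3$. Expanding,
\begin{align*}
\frac{36\Delta}y&=6+(3\eta-16)y-(6-16\eta+6\eta^2)y^2+(2\eta^2-3\eta)y^3\\
&=(1-\eta)(6-16y-6y^2)+\eta(6-13y+4y^2-y^3)+\eta(1-\eta)(6y^2-2y^3).
\end{align*}
For $y\ge1$, the first two polynomials in the last line are decreasing, and so are at most $-16$ and $-4$. The third is at most $8$, and $\eta(1-\eta)\le1/4$. Thus $36\Delta/y\le-2$. By (\ref{yone}), on $(0,\bar s]$ we have
\begin{equation}\label{signs}
H<0,\qquad U_0U_2-U_1^2=U^2g^{-2}(y-1)>0 .
\end{equation}
We also record the identity
\begin{equation}\label{minor}
U_0Y_2-U_1Y_1=(1-s)(U_0U_2-U_1^2).
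\end{equation}

\emph{Step 2: the zeros of $T$.} Suppose that $T=0$ at some $s\in(0,\bar s)$. There $Y_1<0$. With $\rho=Y_2/Y_1$, we have $Y_2=\rho Y_1$ and $Y_3=\rho Y_2$. Column operations give
\[
(1-s)^2H=\det\begin{pmatrix}U_0&Y_1&Y_2\\U_1&Y_2&Y_3\\U_2&Y_3&Y_4\end{pmatrix}=(Y_4-\rho Y_3)(U_0Y_2-U_1Y_1).
\]
By (\ref{signs}) and (\ref{minor}), $Y_4-\rho Y_3<0$. Since $Y_j'=(j+1)Y_{j+1}$, at this point
\[
T'=4(Y_1Y_4-Y_2Y_3)=4Y_1(Y_4-\rho Y_3)>0 .
\]

\emph{Step 3: the endpoint.} At $\bar s$ we have $Y_1=0$, and then $Y_2>0$ by (\ref{signs}) and (\ref{minor}). Hence $T(\bar s)<0$. If $T$ had a zero in $(0,\bar s)$, its largest zero would have $T'\le0$, contrary to Step 2. Therefore $T<0$ on $(0,\bar s)$. \qed

\end{document}
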